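\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\cF}{{\mathcal F}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\TS}{{\mathbb T}}
\newcommand{\id}{{\mathbf 1}}
\newcommand{\up}[1]{\lceil #1\rceil}

\newtheorem{MyDef}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assump}{Assumption}[section]
\newtheorem{exam}{\sc Example}[section]
\newtheorem{re}{Remark}[section]

\title{Partition-Free Backward Induction for Generic Stopping Problems without Time Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study whether backward induction for a time inconsistent stopping problem has a limit as the time partition is refined. The horizon is finite, the objectives are expected payoffs, and the discount function is Lipschitz. For any filtration satisfying the usual conditions and any closed set of stopping dates, we prove that the limit exists for a Baire-generic continuous reward. It does not depend on the partitions, needs no randomisation, and is the only equilibrium (a policy with vanishing total regret), up to countably many starting dates. For deterministic rewards, convergence also holds almost surely after adding an arbitrarily small multiple of a Brownian path. For smooth rewards it can fail robustly: under hyperbolic discounting there is an open set of smooth costs for which the limit points fill an interval.
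\end{abstract}

Mathematics Subject Classification 60G40, 91B06, 91A55

JEL classification D81, D90, C62

\section{Introduction}

In a dynamic stopping problem, an agent at time $t$ ranks the stopping times $\tau\ge t$ by an objective $J(\tau;t)$. The standard example is $J(\tau;t)=\E_t[D(\tau-t)Y_\tau]$, with a reward process $Y$ and a discount function $D$. Unless $D$ is exponential, the rankings at different times may conflict, and the problem is called time inconsistent.

\begin{exam}\label{repair}
A repair must be done before a deadline, and its cost keeps growing. An owner who is most impatient in the short run prefers next week to today, but prefers today to next year. Whether she should wait depends on when her future selves would do the job.
\end{exam}

On a finite set of dates $\pi=\{0=t_0<\cdots<t_n=T\}$ there is an accepted answer, going back to Strotz \cite{strotz} and formulated for stopping by O'Donoghue and Rabin \cite{or99}. Put $\tau^\pi_T=T$ and
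\begin{equation}\label{bis}
\tau^\pi_{t_k}=\begin{cases}t_k&\mbox{if } J(t_k;t_k)>J(\tau^\pi_{t_{k+1}};t_k),\\ \tau^\pi_{t_{k+1}}&\mbox{otherwise.}\end{cases}
\end{equation}
As in Jin and Yang \cite{jy}, we call this the backward induction solution (BIS). Pollak \cite{pollak} proposed to solve a continuous time problem by backward induction on finer and finer partitions. Jin and Yang point out that it is not known whether this produces a limit independent of the partitions. They ask for a solution that relies neither on the time setting nor on a special structure of the preferences, and they construct one, the sophisticated time. They also show that it can differ from the BIS on a finite set of dates.

Most other work defines equilibria directly in a Markovian model, as in Huang and Nguyen-Huu \cite{hn} and Christensen and Lindensj\"o \cite{cl}. For nonnegative rewards and decreasing impatience, Huang and Zhou \cite{hz} constructed optimal equilibria, and Wang and Zhou \cite{wz} recently obtained pure weak equilibria for multidimensional diffusions. Outside this class, Tan, Wei and Zhou \cite{twz} showed that pure Markovian equilibria may not exist, and Bodnariu, Christensen and Lindensj\"o \cite{bcl} studied mixed ones.

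Less is known about discretisation. Yong \cite{yong} and Desmettre \cite{des} studied its convergence for control problems under smoothness assumptions. The closest work on stopping is by Bayraktar, Wang and Zhou \cite{bwz}. For one-dimensional diffusions with nonnegative rewards and weighted discounting, they showed that optimal equilibrium values on binomial trees may stay strictly below the continuous time value, and that convergence is recovered with $\varepsilon$-equilibria. In games with several players, the sensitivity of equilibria to the time grid is familiar from Fudenberg and Levine \cite{fl}.

In this paper we address the question of partition-free convergence for a finite horizon and expected payoffs with Lipschitz discounting. There are three results.

Our main result, Theorem \ref{main}, is that the partition-free limit exists for a residual set of continuous rewards. The filtration is general, the time set is any closed set, and neither a Markov property nor decreasing impatience is needed. The limit is a pure equilibrium in the sense of Definition \ref{eqdef}, it is stable under perturbation of the reward, and every other equilibrium, pure or randomised, agrees with it apart from countably many starting dates. For a bounded reward that is uniformly continuous in conditional mean, all this is achieved by adding a generic deterministic function of time.

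The word ``generic'' cannot be dropped, and it must refer to continuous rather than smooth rewards. Theorem \ref{counter} gives a $C^3$-open set of costs in Example \ref{repair} for which the limit points of the BIS fill an interval. On a dense subset of these costs, equally spaced partitions already produce the whole interval.

For deterministic rewards, generic convergence also has a probabilistic version. By Theorem \ref{brown}, adding an arbitrarily small multiple of a Brownian path to any continuous reward almost surely gives convergence along all partitions at once.

The rest of the paper is arranged in five sections. Section \ref{sec2} formulates the problem, and Section \ref{sec3} proves generic convergence. Section \ref{sec4} treats deterministic rewards. Section \ref{sec5} compares the limit with weak equilibria and with the sophisticated time, and Section \ref{sec6} concludes.

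\section{Problem Formulation and Discretisation}\label{sec2}

Fix $0<T<\infty$ and a filtration $(\cF_t)_{t\in[0,T]}$ satisfying the usual conditions, and write $\E_t=\E[\cdot|\cF_t]$. The set of dates $\TS$ is a closed subset of $[0,T]$ containing $0$ and $T$. All stopping times take values in $\TS$. A \emph{gap} is a component of $[0,T]\setminus\TS$. A \emph{modulus} is a deterministic nondecreasing function $m$ with $m(0+)=0$.

Let $\cS$ be the Banach space of continuous adapted processes on $[0,T]$ with $\|Y\|:=\E[Y^*]<\infty$, where $Y^*=\sup_t|Y_t|$. For a reward $Y\in\cS$, the objective is
$$J(\tau;t)=\E_t[G(t,\tau)],\qquad G(t,s)=H(t,s)+D(s-t)Y_s,\quad t\le s.$$
The function $D$ and the random field $H$ are fixed, and satisfy the following assumption throughout.

\begin{assump}\label{ass}
\begin{itemize}
\item[(i)] $D:[0,T]\to\R$ is Lipschitz with constant $\ell$, and $D(0)=1$.
\item[(ii)] $H$ is jointly continuous, $H(t,s)$ is $\cF_s$-measurable, and $\E\sup|H|<\infty$. There is a constant $L\ge0$ such that $s\mapsto H(t,s)+Ls$ is a submartingale on $[t,T]$ for each $t$.
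\item[(iii)] $\E_\alpha[O(\alpha,\beta)]\le m(\beta-\alpha)$ for some modulus $m$ and all $\alpha\le\beta$. Here $O(\alpha,\beta)$ is the supremum of $|H(t,s)-H(t',s')|$ over $t,t'\in[\alpha,\beta]$ and either $s=s'\ge\beta$ or $s,s'\le\beta$.
\end{itemize}
\end{assump}

The basic case is $H=0$. The assumption also covers running rewards $H(t,s)=\int_t^sD(r-t)f_r\,dr$ with $f$ bounded and progressively measurable. By It\^o's formula, it covers state dependent preferences $H(t,s)=g(X_t,X_s)$ with $g\in C_b^2$ and $X$ an It\^o process with bounded coefficients.

We call $Y\in\cS$ \emph{tame} if it is bounded and, for some modulus $m$,
$$\E_\alpha\Big[\sup_{\alpha\le s\le\beta}|Y_s-Y_\alpha|\Big]\le m(\beta-\alpha)\qquad\mbox{for all }\alpha\le\beta.$$
Continuous deterministic functions are tame. So is any bounded uniformly continuous function of $(t,X_t)$, with $X$ as above. Truncating $Y$ and averaging it over a short past interval shows that tame rewards are dense in $\cS$.

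A \emph{partition} is a finite set $\pi=\{0=t_0<\cdots<t_n=T\}\subset\TS$. Its \emph{cells} are the intervals $[t_k,t_{k+1})$, and its mesh is
$$|\pi|=\max\{t_{k+1}-t_k:\ (t_k,t_{k+1})\cap\TS\ne\emptyset\},\qquad \max\emptyset=0.$$
Let $\up x$ be the first point of $\pi$ not before $x$. Then $\up t\le t+|\pi|$ for $t\in\TS$, and both ends of a gap longer than $|\pi|$ belong to $\pi$.

We want to treat the BIS and continuous time equilibria together. For this we let a self stop anywhere in her cell, and we allow her to make mistakes.

\begin{MyDef}[Plan and Regret]
A plan on $\pi$ is a family of stopping times $\sigma_t\ge t$, $t\in\pi$, with $\sigma_{t_k}=\sigma_{t_{k+1}}$ on $\{\sigma_{t_k}\ge t_{k+1}\}$. Its values are $V_t=J(\sigma_t;t)$, $t\in\pi$. Its total regret is
$$R=\sum_{k<n}r_k,\qquad r_k=\big(\max\{J(t_k;t_k),\,J(\sigma_{t_{k+1}};t_k)\}-V_{t_k}\big)^+.$$
For $t\notin\pi$ we put $\sigma_t=\sigma_{\up t}$.
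\end{MyDef}

The BIS $\tau^\pi$ in (\ref{bis}) is a plan with $R=0$.

\begin{MyDef}[Equilibrium]\label{eqdef}
A policy is a family of stopping times $\tau_t\ge t$, $t\in\TS$, with $\tau_t=\tau_s$ a.s. on $\{\tau_t\ge s\}$ whenever $t\le s$. It is an equilibrium if its restrictions to some sequence of partitions with mesh tending to $0$ have $\E[R]\to0$.
\end{MyDef}

Plans and policies are nondecreasing in $t$. When $\TS$ is finite, an equilibrium is the BIS with some rule for breaking ties. In continuous time, the definition is a summed form of the usual requirement that a deviation of length $h$ gains at most $o(h)$.

Plans and policies may be \emph{randomised}. This means that they may use a larger filtration, on an extension of the probability space, provided that $\E_t[\xi]$ is unchanged for all integrable $\cF_T$-measurable $\xi$. In that case $\cF_t$ and $\E_t$ refer to the larger filtration, which affects neither Assumption \ref{ass} nor tameness. A policy in the original filtration is called \emph{pure}.

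\section{Partition-Free Convergence in General Time Setting}\label{sec3}

We will add to the reward a small function shaped like a comb, with many thin teeth. The selves between the teeth then wait, and the selves on one tooth act almost as a single self. So every plan with small mesh and regret is close to the BIS of one finite problem, and this persists under further small perturbations.

The difficulty is that the number of selves is unbounded. A rare stop by one self might provoke stops by earlier selves, and so on. We first prove two estimates which rule this out.

\subsection{Two Estimates for Plans}

Denote $\Lambda=L+2\ell Y^*$ and $e(\alpha,\beta)=O(\alpha,\beta)+\Lambda(\beta-\alpha)$. The first estimate says that the values of a plan are nearly a supermartingale. Its error involves neither the number of cells nor the oscillation of $Y$.

\begin{lemma}\label{super}
For any plan on $\pi$ and any $\alpha\le\beta$ in $\pi$,
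$$V_\alpha\ge\E_\alpha\big[\max\{V_\beta,G(\beta,\beta)\}-R-5e(\alpha,\beta)\big].$$
\end{lemma}
\begin{proof}
Put $K(t,s)=G(t,s)-Y_s=H(t,s)+(D(s-t)-1)Y_s$. For stopping times $t\le\rho\le\tau$ and $A\in\cF_\rho$, optional sampling and Assumption \ref{ass} give
\begin{equation}\label{Kest}
\E_t[\id_A(K(t,\tau)-K(t,\rho))]\ge-\E_t[\id_A\Lambda(\tau-t)].
\end{equation}
Let $\theta=\sigma_\beta$, and define
$$\zeta=\min_{t\in\pi\cap[\alpha,\beta]}\big(G(t,\theta)-G(t,\beta)\big),\qquad
Z_s=Y_{s\wedge\beta}-\Lambda(s\wedge\beta)+\zeta\id_{\{s\ge\beta\}}.$$
The process $Z$ need not be adapted. For $\alpha\le t_k<\beta$, take $A=\{\sigma_{t_k}<t_{k+1}\}$, $\rho=\sigma_{t_k}\wedge t_{k+1}$ and $\tau=\sigma_{t_{k+1}}\wedge\beta$. Then $G(t_k,\sigma_{t_{k+1}})-G(t_k,\sigma_{t_k})$ equals
$$\id_A\Big(G(t_k,\tau)-G(t_k,\rho)+\id_{\{\sigma_{t_{k+1}}\ge\beta\}}\big(G(t_k,\theta)-G(t_k,\beta)\big)\Big).$$
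By (\ref{Kest}) and the definition of $r_k$,
$$r_k\ge\E_{t_k}\big[Z_{\sigma_{t_{k+1}}}-Z_{\sigma_{t_k}}-\Lambda(t_{k+1}-t_k)\big].$$
Write $R'$ for the sum of these $r_k$, and $e=e(\alpha,\beta)$. Summing over $k$ gives
\begin{equation}\label{Zest}
\E_\alpha[Z_\theta-Z_{\sigma_\alpha}]\le\E_\alpha[R'+e].
\end{equation}
On $\{\sigma_\alpha<\beta\}$ we have
\begin{align*}
G(\alpha,\theta)-G(\alpha,\beta)&\le\zeta+2O(\alpha,\beta)+\Lambda(\beta-\alpha),\\
G(\alpha,\beta)-G(\alpha,\sigma_\alpha)&\le Y_\beta-Y_{\sigma_\alpha}+O(\alpha,\beta)+\Lambda(\beta-\alpha).
\end{align*}
Off this event $\sigma_\alpha=\theta$. In both cases $G(\alpha,\theta)-G(\alpha,\sigma_\alpha)\le Z_\theta-Z_{\sigma_\alpha}+3e$. Since $G(\beta,\theta)\le G(\alpha,\theta)+e$, (\ref{Zest}) yields $\E_\alpha[V_\beta]-V_\alpha\le\E_\alpha[R'+5e]$. Finally, $G(\beta,\beta)\le V_\beta+R-R'$.
\end{proof}

The second estimate says that stopping is rare where waiting has a definite advantage. Let $\delta(G,\pi)$ be the supremum of $|G(t,s)-G(t',s')|$ over $|t-t'|\le|\pi|$ and $|s-s'|\le|\pi|$.

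\begin{lemma}\label{nostop}
Let $\alpha\in\pi$, $x\in[0,T]$, $\gamma>0$, and let $\xi\ge0$ be integrable. If $V_t-G(t,t)\ge\gamma-\E_t[\xi]$ for all $t\in\pi\cap[\alpha,x+|\pi|]$, then
$$\PP(\sigma_\alpha<\up x)\le\frac2\gamma\,\E[R+2\xi+4\delta(G,\pi)].$$
\end{lemma}
\begin{proof}
Put $\Xi=\xi+2\delta(G,\pi)$ and $\Xi_k=\E_{t_k}[\Xi]$. Let $\kappa$ be the first $k$ with $\Xi_k>\gamma/2$, or $\infty$ if there is none. Then
$$\tfrac\gamma2\,\PP(\kappa<\infty)\le\E[\Xi_\kappa\id_{\{\kappa<\infty\}}]\le\E[\Xi].$$
The event $\{\sigma_\alpha<\up x\}$ is covered by the events $A_k=\{\sigma_{t_k}<t_{k+1}\}$ with $\alpha\le t_k<x$.

If such a cell is longer than $|\pi|$, its only date is $t_k$. On $A_k$ we then have $V_{t_k}=G(t_k,t_k)$, so $\Xi_k\ge\gamma$ and $\kappa<\infty$. For the other cells,
\begin{align*}
r_k&\ge\E_{t_k}\big[\id_{A_k}\big(G(t_{k+1},\sigma_{t_{k+1}})-G(t_{k+1},t_{k+1})-2\delta(G,\pi)\big)\big]\\
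&\ge\E_{t_k}[\id_{A_k}(\gamma-\Xi_{k+1})].
\end{align*}
Multiply by $\id_{\{k<\kappa\}}$, sum over these cells and take expectations. The factor $\gamma-\Xi_{k+1}$ is at least $\gamma/2$ if $k+1<\kappa$, and at least $-\Xi_\kappa$ if $k+1=\kappa$. Hence
$$\tfrac\gamma2\sum_k\PP(A_k,\ \kappa=\infty)\le\E[R]+\E[\Xi].$$
Adding $\PP(\kappa<\infty)$ finishes the proof.
\end{proof}

\subsection{The Comb}

Let $Q_N$ consist of the first and last points of $\TS$ in each interval $[jT2^{-N},(j+1)T2^{-N}]\subset[0,T]$ that meets $\TS$. These partitions increase with $N$, and $|Q_N|\le T2^{-N}$. Their union $Q$ is dense in $\TS$ and contains the ends of all gaps.

Fix a tame $Y^0$ with $|Y^0|\le C_0$, and $\varepsilon\in(0,1)$. Let $m$ be a modulus valid for both $H$ and $Y^0$. Take any $N$ so large that $h=T2^{-N}$ satisfies
\begin{equation}\label{hsmall}
7m(h)+5(L+2\ell C_0+4\ell)h\le\varepsilon/4,
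\end{equation}
and write $Q_N=\{s_0<\cdots<s_M\}$.

Given heights $a_0,\dots,a_M\in(\varepsilon,2\varepsilon)$, put $\hat a(s_i)=a_i$ and
$$\hat G(t,s_i)=H(t,s_i)+D(s_i-t)(Y^0_{s_i}+a_i).$$
Let $\theta_i$ be the BIS for $\hat G$ on $Q_N$, started from $s_i$. Thus $\theta_M=T$, and $\theta_i$ is $s_i$ if
$$\mu_i:=\E_{s_i}[\hat G(s_i,\theta_{i+1})]-\hat G(s_i,s_i)$$
is negative, and $\theta_{i+1}$ otherwise. The variable $\mu_i+a_i$ depends only on the later heights, and its law has at most countably many atoms. Working backwards, we choose the heights so that
\begin{equation}\label{notie}
\PP(\mu_i=0)=0\qquad\mbox{for all } i<M.
\end{equation}
The \emph{comb} of width $w$ is
$$a^w(t)=\sum_{i=0}^Ma_i\big(1-|t-s_i|/w\big)^+.$$
We only use widths for which the teeth are disjoint, so $0\le a^w<2\varepsilon$.

\begin{prop}\label{comb}
Suppose $w_n\to0$ and $\|Y^n-Y^0-a^{w_n}\|\to0$. Let $\sigma^n$ be plans for $Y^n$ on $\pi^n$, with $|\pi^n|/w_n\to0$ and $\E[R^n]\to0$. Then for every $i$,
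$$\sigma^n_{s_i}\to\theta_i\quad\mbox{and}\quad a^{w_n}(\sigma^n_{s_i})\to\hat a(\theta_i)\qquad\mbox{in probability}.$$
\end{prop}
\begin{proof}
We take $n$ large and drop it from the notation. Write $a=a^w$, and let $o(1)$ denote a term tending to $0$ in $L^1$. Both $\Delta:=(Y-Y^0-a)^*$ and $\delta(G,\pi)$ are $o(1)$. Put
$$\alpha_i=\up{s_i-w},\qquad p_i=\up{s_i},\qquad \beta_i=\up{s_i+w},$$
the last only for $i<M$. Note that $a(p_i)\to a_i$.

\emph{Step 1: between the teeth.} We claim that for $i<M$,
\begin{equation}\label{valley}
\PP(\sigma_{\beta_i}\ne\sigma_{\alpha_{i+1}})\to0.
\end{equation}
Let $t\in\pi\cap[\beta_i,s_{i+1}-w+|\pi|]$ and $p=p_{i+1}$. Since $t$ is a date strictly between $s_i$ and $s_{i+1}$, we have $s_{i+1}-s_i\le h$, and hence $p-t\le h$. For large $n$, $a(p)\ge\varepsilon$ and $a(t)\le\varepsilon/4$ for all such $t$. Therefore
$$\E_t[G(p,p)]-G(t,t)\ge\tfrac34\varepsilon-2m(h)-2\E_t[\Delta].$$
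Lemma \ref{super}, the bound $Y^*\le C_0+2+\Delta$ and (\ref{hsmall}) now give
$$V_t-G(t,t)\ge\varepsilon/2-\E_t[R+(2+10\ell T)\Delta].$$
By Lemma \ref{nostop} with $x=s_{i+1}-w$, $\PP(\sigma_{\beta_i}<\alpha_{i+1})\to0$. This proves (\ref{valley}).

\emph{Step 2: on the teeth.} We prove by backward induction on $i$ that, for both $\alpha=\alpha_i$ and $\alpha=p_i$,
\begin{equation}\label{ind}
\sigma_\alpha\to\theta_i,\qquad a(\sigma_\alpha)\to\hat a(\theta_i)\qquad\mbox{in probability}.
\end{equation}
For $i=M$, Lemma \ref{super} gives $\E[V_\alpha]\ge\E[G(T,T)]-o(1)$, while
$$G(\alpha,\sigma_\alpha)=G(T,T)-(a_M-a(\sigma_\alpha))+o(1).$$
Since $a(\sigma_\alpha)\le a_M$, (\ref{ind}) follows.

Let $i<M$, and write $p=p_i$, $\beta=\beta_i$, $\mu=\mu_i$, $g=\hat G(s_i,s_i)$ and $\Gamma=\hat G(s_i,\theta_{i+1})$. Thus $\E_{s_i}[\Gamma]=g+\mu$. By (\ref{valley}), the induction hypothesis and dominated convergence,
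\begin{equation}\label{cont}
G(t,\sigma_\beta)=\Gamma+o(1)\qquad\mbox{whenever } t\to s_i,\ t\le\beta.
\end{equation}
Also $V_p\ge G(p,p)-R=g-o(1)$. We claim that
\begin{equation}\label{two}
V_p\ge g+\mu-o(1),\qquad \E[\id_{\{\sigma_\alpha\ge\beta\}}(\Gamma-g-\mu)]\to0.
\end{equation}
\begin{itemize}
\item[(1)] Suppose $s_i$ is the left end of a gap. Then $p=s_i$, and $\beta$ is the next date and the next point of $\pi$. The first claim follows from (\ref{cont}) and the definition of regret. The second holds because $\{\sigma_\alpha\ge\beta\}=\{\sigma_\alpha>s_i\}\in\cF_{s_i}$.
\item[(2)] Otherwise $\beta\to s_i$ from the right, and right continuity of the filtration gives $\E_\beta[\Gamma]=g+\mu+o(1)$. The second claim follows because $\{\sigma_\alpha\ge\beta\}\in\cF_\beta$. By (\ref{cont}), $V_\beta=g+\mu+o(1)$, and Lemma \ref{super} on $[p,\beta]$ gives the first claim.
\end{itemize}
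So $V_p\ge g+\mu^+-o(1)$, and Lemma \ref{super} on $[\alpha,p]$ gives
$$\E[V_\alpha]\ge\E[g+\mu^+]-o(1).$$

On $\{\sigma_\alpha<\beta\}$ we have $|\sigma_\alpha-s_i|\le2w$, so $a(\sigma_\alpha)\le a_i$ and $G(\alpha,\sigma_\alpha)=g-a_i+a(\sigma_\alpha)+o(1)$. Off this event $\sigma_\alpha=\sigma_\beta$. By (\ref{cont}) and (\ref{two}),
$$\E[V_\alpha]=\E[g+\mu^+]-\E\Big[\id_{\{\sigma_\alpha<\beta\}}\big(\mu^++a_i-a(\sigma_\alpha)\big)+\id_{\{\sigma_\alpha\ge\beta\}}\mu^-\Big]+o(1).$$
The last expectation must therefore tend to $0$. Its terms $\mu^+$, $a_i-a(\sigma_\alpha)$ and $\mu^-$ are nonnegative. By (\ref{notie}), the events $\{\sigma_\alpha<\beta\}$ and $\{\mu<0\}$ differ by a set of vanishing probability. On $\{\mu<0\}$ we get $\sigma_\alpha\to s_i$ and $a(\sigma_\alpha)\to a_i$. On $\{\mu>0\}$ we use (\ref{valley}) and the induction hypothesis. This proves (\ref{ind}).
\end{proof}

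\subsection{Generic Convergence}

\begin{MyDef}[Determinate Reward]\label{det}
A reward $Y\in\cS$ is determinate if there are a pure equilibrium $\bar\tau$ and a countable set $\cN\subset\TS$, containing neither $0$ nor an end of a gap, such that the following hold for every $t\in\TS\setminus\cN$.
\begin{itemize}
\item[(i)] If $Y^n\to Y$ in $\cS$, and $\sigma^n$ are plans for $Y^n$ on $\pi^n$ with $|\pi^n|\to0$ and $\E[R^n]\to0$, then $\E|\sigma^n_t-\bar\tau_t|\to0$.
\item[(ii)] Every equilibrium $\tau$ for $Y$, pure or randomised, satisfies $\tau_t=\bar\tau_t$ a.s.
\end{itemize}
\end{MyDef}

In particular, the BIS of a determinate reward satisfies $\tau^\pi_0\to\bar\tau_0$ in $L^1$ as $|\pi|\to0$, however the partitions are chosen.

Recall that a set is residual if it contains a countable intersection of open dense sets. In a Banach space such a set is dense. Passing from a dense family of stable problems to generic uniqueness is a classical device, which goes back to Orlicz \cite{orlicz} for differential equations.

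\begin{theorem}\label{main}
Let Assumption \ref{ass} hold.
\begin{itemize}
\item[(a)] The determinate rewards form a residual subset of $\cS$.
\item[(b)] For every tame $Y$, the functions $a\in C[0,T]$ for which $Y+a$ is determinate form a residual subset of $C[0,T]$.
\end{itemize}
\end{theorem}
\begin{proof}
\emph{Step 1: the residual set.} Fix an integer $k\ge1$. Take a tame $Y^0$, $\varepsilon\in(0,1)$ and $N\ge k$ satisfying (\ref{hsmall}), and choose the heights as above. Put
$$\eta=k^{-1}\min\{1,\ \min_i(s_{i+1}-s_i)\}.$$
There is $w\in(0,\eta/(2M))$ with the following property. If $\|Y-Y^0-a^w\|<w$, then every plan for $Y$ with $|\pi|<w^2$ and $\E[R]<w$ satisfies
\begin{equation}\label{close}
\sum_{0\le j\le i\le M}\E\big[|\sigma_{s_i}-\theta_i|+|G(s_j,\sigma_{s_i})-\hat G(s_j,\theta_i)|\big]\le\eta.
\end{equation}
Indeed, a sequence of failures with $w\to0$ would contradict Proposition \ref{comb} and dominated convergence.

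Let $U_k$ be the union of these open balls over all $Y^0$ and $\varepsilon$. Since $0\le a^w<2\varepsilon$ and tame rewards are dense, $U_k$ is dense in $\cS$. If $Y$ is tame, so is $Y+a$ for each $a\in C[0,T]$. Hence $\{a:Y+a\in U_k\}$ is open and dense in $C[0,T]$. It remains to show that every $Y\in\bigcap_kU_k$ is determinate. For each $k$, fix one of the balls forming $U_k$ that contains $Y$.

\emph{Step 2: the limit on $Q$.} Let $q\in Q$, and let $\sigma^n$ be as in Definition \ref{det}(i). For each large $k$, $q$ is one of the points $s_i$, and (\ref{close}) gives $\limsup_n\E|\sigma^n_q-\theta_i|\le1/k$. Applied to the BIS of $Y$, this shows that $\tau^{Q_n}_q$ is Cauchy in $L^1$. Its limit $\bar\tau_q\ge q$ is a stopping time of the original filtration, with $\E|\bar\tau_q-\theta_i|\le1/k$. It follows that $\sigma^n_q\to\bar\tau_q$ for every such sequence $\sigma^n$. Moreover, (\ref{close}) holds with $\bar\tau$ in place of $\sigma$.

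\emph{Step 3: the limit is an equilibrium.} Let $q<q'$ in $Q$, and write $q=s_j$, $q'=s_i$ for large $k$. We have $\theta_j=\theta_i$ on $\{\theta_j\ge s_i\}$. By (\ref{close}) and the choice of $\eta$, $\PP(\bar\tau_q\ge q',\ \theta_j<s_i)\le1/k$. Hence
$$\E\big[|\bar\tau_q-\bar\tau_{q'}|\id_{\{\bar\tau_q\ge q'\}}\big]\le(2+T)/k,$$
so $\bar\tau_q=\bar\tau_{q'}$ on $\{\bar\tau_q\ge q'\}$. Consequently
$$\bar\tau_t:=\inf\{\bar\tau_q:\ q\in Q,\ \bar\tau_q\ge t\},\qquad t\in\TS,$$
agrees with the earlier definition on $Q$. It is a stopping time by right continuity of the filtration, and the formula shows that $\bar\tau$ is a policy.

The plan $\theta$ has no regret for $\hat G$. So the regret at $s_j$ of the restriction of $\bar\tau$ to $Q_N$ is at most
$$\sum_{i\in\{j,j+1\}}\E_{s_j}|G(s_j,\bar\tau_{s_i})-\hat G(s_j,\theta_i)|+(Y-Y^0-a^w)^*.$$
The expected total regret is at most $\eta+Mw\le2/k$. Since $N\ge k$, $\bar\tau$ is an equilibrium.

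\emph{Step 4: other dates and uniqueness.} Let $\cN$ be the set of dates which are limits of dates from both sides, and at which the monotone function $t\mapsto\E[\bar\tau_t]$ is discontinuous. It is countable. Let $\tau$ be any equilibrium. Along its defining partitions, Step 2 gives $\tau_{\up q}\to\bar\tau_q$ for $q\in Q$.

If $t$ is $0$, $T$ or an end of a gap, then $t$ belongs to $Q$ and to all fine partitions, so (i) and (ii) hold at $t$. For any other $t\notin\cN$, there are $q<t<q'$ in $Q$ with $\E[\bar\tau_{q'}-\bar\tau_q]$ arbitrarily small. Then (i) follows from $\sigma^n_q\le\sigma^n_t\le\sigma^n_{q'}$. Likewise (ii) follows from $\tau_{\up q}\le\tau_t\le\tau_{\up{q'}}$, which holds on fine partitions.
\end{proof}

\begin{re}
Step 1 also applies to Markovian rewards $Y_t=g(t,X_t)$, where $X$ is a diffusion in $\R^d$ with bounded coefficients. Such a reward is determinate for a residual set of $g$ in the space of bounded uniformly continuous functions on $[0,T]\times\R^d$.
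\end{re}

\section{Backward Induction for Deterministic Rewards}\label{sec4}

In this section $\TS=[0,T]$, $H=0$, and the reward is a deterministic function $y$. The BIS is then deterministic.

\subsection{A Counter Example}

We return to Example \ref{repair}. O'Donoghue and Rabin \cite{or01} found that a sophisticated procrastinator with an infinite horizon can have several periodic equilibria, which differ in their phase. We show that smooth data can fit infinitely many such cycles into a finite time. The phase is then decided by the fine detail of the partition.

\begin{assump}\label{asscost}
$D=e^{-d}$ and $y=-e^{c}$, where $c,d\in C^3[0,T]$, $d(0)=0$, and for some $b>0$,
$$d''\le-b,\qquad 0<c''<b,\qquad c'(0)<d'(0)<c'(T).$$
\end{assump}

Every hyperbolic discount function satisfies the condition on $d$. For given $d$ and $b$, the admissible $c$ form a nonempty open subset of $C^3[0,T]$. Let $z\in(0,T)$ solve $c'(z)=d'(0)$.

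For $s>t$, we have $J(t;t)>J(s;t)$ exactly when $\varphi(t,s)>0$, where
$$\varphi(t,s)=\frac{c(s)-c(t)-d(s-t)}{s-t}=\int_0^1\big[c'(t+u(s-t))-d'(u(s-t))\big]du.$$
The integral extends $\varphi$ to a $C^2$ function on $\{t\le s\}$. Suppressing the arguments,
$$\varphi_t=\int_0^1[(1-u)c''+ud'']\,du<0,\qquad \varphi_t+\varphi_s=\int_0^1c''\,du>0.$$
For $t<z$ we have $\varphi(t,t)<0<\varphi(t,z)$. So there is a unique $\chi(t)\in(t,z)$ with $\varphi(t,\chi(t))=0$. It is the latest date for which self $t$ is willing to wait. Put $\chi(z)=z$. By the implicit function theorem, $\chi\in C^2[0,z]$ and $\chi'=-\varphi_t/\varphi_s\in(0,1)$.

\begin{theorem}\label{counter}
Under Assumption \ref{asscost}, the set of limit points of $\tau^\pi_0$ as $|\pi|\to0$ is the interval $[0,\chi(0)]$, which has positive length. If $z/T$ is irrational, the same is true along the partitions $\{kT/n:0\le k\le n\}$.
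\end{theorem}
\begin{proof}
If $t<s$ and $s\ge z$, then $\varphi(t,s)>\varphi(s,s)\ge0$. Hence the BIS stops at $x_0$, the last point of $\pi$ strictly before $z$. Its earlier stopping dates are
\begin{equation}\label{rec}
x_{j+1}=\max\{t\in\pi\cap[0,z):\ \chi(t)<x_j\}.
\end{equation}
The recursion ends at the first index $\bar\jmath$ with $x_{\bar\jmath}\le\chi(0)$, and $\tau^\pi_0=x_{\bar\jmath}$. So all limit points lie in $[0,\chi(0)]$. They form a closed set, and it suffices to reach each $x\in(0,\chi(0))$.

The iterates $\chi^i(x)$ increase to $z$. Take a partition in which $\chi^i(x)$ and $z$ are consecutive points, and all other cells are shorter than $\delta$. As $\delta\to0$, (\ref{rec}) gives $x_j\to\chi^{i-j}(x)$ for $j\le i$, so $\tau^\pi_0\to x$. Letting $i\to\infty$ proves the first statement.

For the second we use Koenigs' linearisation of $\chi$. Let $\lambda=1/\chi'(z)>1$ and
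$$\Psi(t)=\lim_{j\to\infty}\lambda^j(z-\chi^j(t)).$$
The derivatives $-\prod_{i<j}\lambda\chi'(\chi^i(t))$ converge uniformly to a negative limit, because $\chi'$ is Lipschitz and $\chi^i\to z$ geometrically. So $\Psi\in C^1[0,z]$ is strictly decreasing, with $\Psi(z)=0$, $\Psi'(z)=-1$ and $\Psi\circ\chi=\Psi/\lambda$.

Put $h=T/n$ and $C=\max|\Psi'|$. By (\ref{rec}), $x_{j+1}$ is the last grid point before $z$ at which $\Psi>\lambda\Psi(x_j)$. Hence $0<\Psi(x_{j+1})-\lambda\Psi(x_j)\le Ch$, and for $i\le\bar\jmath$,
\begin{equation}\label{shadow}
1\le\frac{\Psi(\tau^\pi_0)}{\lambda^{\bar\jmath-i}\Psi(x_i)}\le1+\frac{Ch}{(\lambda-1)\Psi(x_i)}.
\end{equation}

Choose $\vartheta\in(0,1)$ such that $\lambda(k+\vartheta)-\vartheta$ is not an integer for any integer $k\ge0$. This excludes only countably many values. Put $k_0=0$, and let $k_{j+1}$ be the least integer with $k_{j+1}+\vartheta>\lambda(k_j+\vartheta)$. Then $k_j\ge j$.

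Fix $i\ge1$, and let $\vartheta_n$ be the fractional part of $nz/T$. Note that $\Psi(z-hu)/h\to u$ locally uniformly in $u\ge0$. So if $n$ is large and $\vartheta_n$ lies in a small enough neighbourhood of $\vartheta$, then
$$\bar\jmath\ge i,\qquad z-x_j=h(k_j+\vartheta_n)\ \mbox{ for } j\le i,\qquad k_i\le\Psi(x_i)/h\le k_i+1.$$
For these $n$, (\ref{shadow}) shows that
$$\log_\lambda\Psi(\tau^\pi_0)-\log_\lambda(k_iT/n)$$
is within $C'/i$ of an integer, with $C'$ independent of $i$ and $n$.

These $n$ have bounded gaps, since an irrational rotation is minimal. Along them $\log_\lambda(k_iT/n)$ tends to $-\infty$ with steps tending to $0$, so every point of $\R/\mathbb Z$ is a limit point. Finally, $\log_\lambda\Psi$ maps $[0,\chi(0)]$ homeomorphically onto an interval of length one. Letting $i\to\infty$ reaches every $x\in(0,\chi(0))$.
\end{proof}

\begin{exam}\label{num}
Take $T=1$, $D(t)=1/(1+t)$ and $c(t)=t+(t-z)^2/10$ with $z=1/\sqrt2$. Assumption \ref{asscost} holds with $b=1/4$. The stopping times computed with $n$ equal steps, $n=1,2,\dots$, have as their limit set the interval $[0,\chi(0)]$, where $\chi(0)\approx0.27$.
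\end{exam}

The values diverge too, since $J(x;0)=-\exp(c(0)+x\varphi(0,x))$ is not constant on $[0,\chi(0)]$.

\subsection{Brownian Perturbation}

Fix $y^0\in C[0,T]$ and $\varepsilon>0$, and let
$$y(t)=y^0(t)+\varepsilon W_{T-t},$$
where $W$ is a standard Brownian motion. The path is drawn once and is known to the agent, so each path gives a deterministic problem. The result below is in the spirit of Davie's theorem \cite{davie} that almost every Brownian path restores uniqueness for a differential equation.

We need a quantitative form of the well-known uniqueness of the maximiser of a Gaussian process (see Kim and Pollard \cite{kp}).

\begin{lemma}\label{steep}
Fix $t<T$. Almost surely there are $\bar t\in[t,T]$ and $\gamma>0$ such that $y(\bar t)-y(s)\ge\gamma|s-\bar t|^{3/4}$ for all $s\in[t,T]$.
\end{lemma}
\begin{proof}
Split $[t,T]$ into $2^j$ disjoint intervals $I_i$ of equal length $\delta$, and put
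$$\psi_i(s)=\delta^{3/4}\min\{1,\mathrm{dist}(s,I_i)/\delta\}.$$
Let $\bar t$ be the first maximiser of $y$ on $[t,T]$, and $A_i=\{\bar t\in I_i\}$. Let $A_i'$ be the event that the first maximiser of $y+\psi_i$ lies in $I_i$. On $A'_i$ that maximiser is $\bar t$. So $A_i'\subset A_i$, and on $A_i'$,
\begin{equation}\label{drop}
y(\bar t)-y(s)\ge\delta^{3/4}\qquad\mbox{whenever }|s-\bar t|\ge2\delta.
\end{equation}
The Cameron--Martin formula for the shift $\psi_i-\psi_i(T)$ gives
$$\PP(A_i')=\E[\id_{A_i}\exp(Z_i-\tfrac12\mathrm{Var}\,Z_i)],$$
where $Z_i$ is centred Gaussian with variance at most $2\varepsilon^{-2}\delta^{1/2}$. The $A_i$ partition the probability space, and $e^u\ge1+u$. Therefore
$$1-\PP\Big(\bigcup_iA_i'\Big)\le\E\max_i|Z_i|+\varepsilon^{-2}\delta^{1/2}\le C\sqrt j\,2^{-j/4}.$$
By the Borel--Cantelli lemma, almost surely (\ref{drop}) holds for all large $j$. This implies the claim.
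\end{proof}

\begin{theorem}\label{brown}
Let $D$ be Lipschitz with $D(0)=1$, $y^0\in C[0,T]$ and $\varepsilon>0$. For almost every path of $W$, the limit $\lim_{|\pi|\to0}\tau^\pi_t$ exists for $t=0$ and for all but countably many $t$. The null set does not depend on the partitions.
\end{theorem}
\begin{proof}
\emph{Step 1: the upper envelope of the values.} For all $t\in[0,T]$, put
$$V^\pi(t)=G(t,\tau^\pi_t),\qquad U(t)=\limsup_{|\pi|\to0}V^\pi(t),\qquad \Lambda_t=\ell\max_{[t,T]}|y|.$$
On $[t,T]$, the function $V^\pi$ is $\Lambda_t$-Lipschitz between partition points, and $V^\pi(t_k)\ge V^\pi(t_k+)$. For $t\le s$, either $\tau^\pi_t=\tau^\pi_s$ or $\tau^\pi_t<s$. These facts give
\begin{equation}\label{sand}
V^\pi(s)-\Lambda_t(s-t)\le V^\pi(t)\le\max\Big\{V^\pi(s),\max_{[t,s]}y\Big\}+\Lambda_t(s-t).
\end{equation}
Since $V^\pi\ge y$ on $\pi$, we also have $\liminf V^\pi(t)\ge y(t)$. So $U\ge y$, $U(T)=y(T)$, and $U$ satisfies (\ref{sand}). It follows that $U$ is continuous, that it is locally Lipschitz on $\{U>y\}$, and that $U(t)+\int_t^T\Lambda_rdr$ is nonincreasing.

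Define $v(t)=\limsup_{n}n\big(U(t)-U(t+1/n)\big)$ if $U(t)>y(t)$, and $v(t)=-\Lambda_t$ otherwise. Then $|v(t)|\le\Lambda_t$. Put
$$\Phi(t)=U(t)-\int_t^Tv(r)\,dr,\qquad f(t)=y(t)-\int_t^Tv(r)\,dr.$$
The measure $-d\Phi$ is the restriction of the positive measure $-dU+\Lambda_t\,dt$ to $\{U=y\}$. So $\Phi$ is nonincreasing, and constant on each component of $\{U>y\}$. Hence $\Phi(t)=\max_{[t,T]}f$, and this maximum is attained at the first point of $[t,T]$ where $U=y$.

\emph{Step 2: change of measure.} The number $U(t)$ depends only on $y|_{[t,T]}$. It is a universally measurable function of this path, because it is a limit of suprema of Borel functions over Borel sets of partitions. Thus $r\mapsto U(T-r)$ is continuous and adapted to the completed filtration of $W$, and $r\mapsto v(T-r)$ is progressively measurable.

We use the following fact \cite[Theorem 7.4]{ls}: if $\nu$ is progressively measurable and $\int_0^T\nu_r^2dr<\infty$ a.s., then the law of $W+\int_0^\cdot\nu_rdr$ is absolutely continuous with respect to Wiener measure. So the law of $f$ is absolutely continuous with respect to that of $y$.

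Fix $t<T$. By Lemma \ref{steep}, almost surely
\begin{equation}\label{cusp}
f(\bar t)-f(s)\ge\gamma|s-\bar t|^{3/4},\qquad s\in[t,T],
\end{equation}
for some $\gamma>0$ and $\bar t$. By Step 1, $\bar t$ is the first point of $[t,T]$ where $U=y$. We fix such a path, write $\Lambda=\Lambda_t$, and prove that $\tau^\pi_t\to\bar t$.

\emph{Step 3: a stop occurs near $\bar t$.} Since $U(\bar t)=y(\bar t)$, we have $V^\pi(\bar t)\to y(\bar t)$. Suppose $\tau^\pi_{\bar t}\ge s>\bar t$ along partitions with mesh tending to $0$. Then $\tau^\pi_{\bar t}=\tau^\pi_s$ along them, so $U(\bar t)-U(s)\le\Lambda(s-\bar t)$. On the other hand, (\ref{cusp}) and $\Phi(s)=\max_{[s,T]}f$ give
$$U(\bar t)-U(s)\ge\gamma(s-\bar t)^{3/4}-\Lambda(s-\bar t).$$
These bounds are incompatible for $s$ near $\bar t$. Hence $\tau^\pi_{\bar t}\to\bar t$.

\emph{Step 4: no stop occurs earlier.} Suppose $\bar t>t$. By (\ref{cusp}), there is $r_0\in(t,\bar t)$ with
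$$y(\bar t)-\Lambda(\bar t-r)>y(r)\qquad\mbox{for } r\in[r_0,\bar t).$$
By (\ref{sand}), on any compact subset of $[r_0,\bar t)$ we have $V^\pi>y$ for all fine $\pi$, so the BIS does not stop there. Thus $\tau^\pi_{r_0}\to\bar t$.

Let $I$ be the set of $s\in[t,r_0]$ such that $G(r,\bar t)>y(r)$ for all $r\in[s,\bar t)$. It contains $r_0$. For $s\in I$ and fine $\pi$, we have $G(r,\tau^\pi_{r_0})>y(r)$ on $[s,r_0]$. By (\ref{bis}), $\tau^\pi_s=\tau^\pi_{r_0}\to\bar t$.

Hence $U=G(\cdot,\bar t)$ on $(x,\bar t)$, where $x=\inf I$. By continuity and the choice of $\bar t$,
$$G(x,\bar t)=U(x)>y(x).$$
This forces $x=t$ and $t\in I$, so $\tau^\pi_t\to\bar t$.

Almost surely this holds for all rational $t\in[0,T)$. Since $\tau^\pi_t$ is monotone in $t$, convergence follows for all $t$ outside a countable set.
\end{proof}

\section{Comparison with Weak Equilibrium and Sophisticated Time}\label{sec5}

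A weak equilibrium, as in \cite{cl,wz}, is defined by two conditions: stopping at once gains nothing, and a short delay gains nothing to first order. The limit of the BIS satisfies both, in the following form.

\begin{prop}\label{weak}
Let $Y$ be determinate.
\begin{itemize}
\item[(i)] $J(\bar\tau_t;t)\ge J(t;t)$ for $t\in\TS\setminus\cN$, and $J(\bar\tau_0\vee t;t)\ge J(t;t)$ for all $t\in\TS$.
\item[(ii)] Suppose $\TS=[0,T]$, $H=0$ and $D\in C^1$. For $t\in[0,T)\setminus\cN$,
$$\E\big[(J(\bar\tau_s;t)-J(\bar\tau_t;t))^+\big]=o(s-t)\qquad\mbox{as } s\downarrow t,\ s\notin\cN.$$
\end{itemize}
\end{prop}
\begin{proof}
Both inequalities in (i) hold for the BIS on any partition containing $t$, and they pass to the limit.

For (ii), let $G_1(r,u)=-D'(u-r)Y_u$ be the derivative of $G$ in its first variable. On a partition containing $t$ and $s$, the BIS satisfies
$$V_{t_k}\ge J(\tau^\pi_{t_{k+1}};t_k)=\E_{t_k}\Big[V_{t_{k+1}}-\int_{t_k}^{t_{k+1}}G_1(r,\tau^\pi_r)\,dr\Big].$$
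Summing from $t$ to $s$ gives
$$J(\tau^\pi_s;t)-J(\tau^\pi_t;t)\le\E_t\int_t^s\big(G_1(r,\tau^\pi_r)-G_1(r,\tau^\pi_s)\big)dr.$$
Letting $|\pi|\to0$, the expectation in (ii) is at most $\int_t^s\E|G_1(r,\bar\tau_r)-G_1(r,\bar\tau_s)|\,dr$. By monotonicity, $\bar\tau_r$ converges in $L^1$ as $r\downarrow t$. So the integrand tends to $0$ uniformly over $r\in(t,s]$ as $s\downarrow t$.
\end{proof}

The second inequality in (i) is the property from which Jin and Yang deduce that the BIS is no later than their sophisticated time \cite[Theorems 2.2 and 5.1]{jy}. Refining the partition need not remove the difference between the two. The sophisticated time is the largest fixed point of
$$F(\rho)=\inf\{t<\rho:\ J(t;t)>J(\tau;t)\mbox{ whenever } t<\tau\le\rho\}\wedge\rho.$$
Under Assumption \ref{asscost}, with the trivial filtration, the signs of $\varphi$ give $F(\rho)=\rho\wedge z$. So the sophisticated time is $z$, while every BIS stops no later than $\chi(0)<z$. In Example \ref{num} these times are about $0.71$ and $0.27$.

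\section{Concluding Remark}\label{sec6}

For a finite horizon and the objectives of Assumption \ref{ass}, Pollak's proposal works for a generic continuous reward. It then gives a solution that is defined in the same way for discrete, continuous and hybrid time sets, and that reduces to backward induction on a finite set. Smoothness does not guarantee this: the proposal fails on an open set of smooth problems, each of which is repaired by an arbitrarily small rough perturbation.

Two questions are left open. For random rewards our genericity is in the sense of Baire category, and we do not know whether Theorem \ref{brown} extends to a general filtration. Also, Lemma \ref{super} uses the linearity of the objective in the law of the outcome, so mean-variance preferences and probability distortion are not covered.

\end{document}
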